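# Independent columns and Euclidean embeddings in $\ell_\infty^N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random $N\times n$ matrices, $n\ge3$, whose columns split into $q$ independent blocks, each invariant in law under permutations of its rows. We ask how large $N$ must be for the range to be, with probability at least $1/2$, an $n$-dimensional $(1+\varepsilon)$-Euclidean subspace of $\ell_\infty^N$, where $0<\varepsilon<1/2$. For $q=1$ it is known that $\log N$ of order $n\log(1/\varepsilon)$ suffices. We prove that $q\ge3$ forces $\log N\ge cn\varepsilon^{-1}\log(1/\varepsilon)$. In particular, no matrix with i.i.d. entries improves on the order given by the Gaussian matrix. As $q\to\infty$ and $\varepsilon\to0$, even the Gaussian constant is optimal. For $q=2$ we construct a better embedding and show that the least possible value of $\log N$ is $\big(\frac{\pi}{8\sqrt2}+o(1)\big)(n-1)\varepsilon^{-1/2}\log(1/\varepsilon)$ as $\varepsilon\to0$.

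## 1 Introduction

Let $\Gamma$ be an $N\times n$ matrix, viewed as a map from $\mathbb R^n$ into $\ell_\infty^N$. Call it *$\varepsilon$-Euclidean* if it has rank $n$ and its range is at Banach–Mazur distance at most $1+\varepsilon$ from $\ell_2^n$. Put
$$h=h(n,\varepsilon)=\frac{n-1}{2}\,\log\frac1\varepsilon .$$
A covering argument shows that such a matrix must have $\log N\ge(1-o(1))h$ as $\varepsilon\to0$. Gordon, Litvak, Pajor and Tomczak-Jaegermann ([GLPT]) showed that this order is attained by independent rows uniformly distributed on the sphere. In fact $\log N=(1+o(1))h$ is enough for their matrix (see [KM], Section 1, for both estimates). They contrasted this with the Gaussian matrix, for which $\log N$ must grow at least like $1/\varepsilon$.

The two ensembles differ only by a normalization of the rows, and this normalization destroys the independence of the columns. In this note we determine how much of that independence can be kept, when the distribution may be chosen freely and may depend on $N$, $n$ and $\varepsilon$.

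We say that a random matrix $\Gamma=(\Gamma_1,\dots,\Gamma_q)$ has *$q$ independent blocks* if the $N\times n_j$ matrices $\Gamma_j$ are independent and the law of each is invariant under permutations of its rows. Here the widths $n_j\ge1$ are arbitrary, with $n_1+\dots+n_q=n$. The matrix of [GLPT] has one block, and a matrix with i.i.d. entries has $n$. Another example is obtained by moving $q$ fixed subspaces by independent uniformly random symmetries of the cube and taking their sum. Some invariance has to be assumed, since a deterministic matrix has independent entries.

We show that for $n\ge3$ there are exactly three regimes. The least $\log N$ for which such a matrix can be $\varepsilon$-Euclidean with probability at least $1/2$ is of order
$$h\quad(q=1),\qquad\qquad \frac h{\sqrt\varepsilon}\quad(q=2),\qquad\qquad \frac h\varepsilon\quad(q\ge3),$$
whatever the widths of the blocks. Thus two columns that are independent of each other and of the rest already cancel the whole advantage of the spherical ensemble (Theorem 4.1). When $q\to\infty$ and $\varepsilon\to0$, the threshold is $(1+o(1))h/(2\varepsilon)$, and the Gaussian matrix attains it (Theorems 4.1 and 4.4). For $q=2$ and $\varepsilon\to0$ the threshold is $(1+o(1))\pi h/(4\sqrt{2\varepsilon})$. It is attained by an ensemble in which the lengths of the two parts of a row take finitely many values, with geometrically decreasing probabilities (Theorems 5.1 and 5.2). The lower bounds use no moment assumptions, and they hold even if the probability of success is only $e^{-n}$.

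The question comes from the randomized form of Dvoretzky's theorem ([M]). The closest earlier results are due to Schechtman ([S]) and Tikhomirov ([T]). They show that the largest dimension in which a Haar distributed section of the cube is likely to be $(1+\varepsilon)$-close to a Euclidean ball is of order $\varepsilon\log N/\log(1/\varepsilon)$. Theorem 4.1 extends this obstruction from the Gaussian law to every law with three independent blocks. It also allows the ball to be replaced by any ellipsoid, which may depend on the matrix.

Paouris and Valettas ([PV]) showed that Haar distributed sections reach the same order for every symmetric convex body in a suitable position. Non-Gaussian ensembles achieving the Dvoretzky–Milman dimension were constructed by Bartl and Mendelson ([BM]). Recently Klartag and Moshe ([KM]) obtained polynomial dependence on $1/\varepsilon$ for all convex bodies, using a random operator that generalizes a construction of [GLPT]. Our results show that, already for the cube and $n\ge3$, no ensemble with two or more independent blocks gives polynomial dependence.

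In Section 3 we reduce the lower bounds to a question about a product measure. This measure gives mass about $1/N$ or more to nearly every small cap of an ellipsoid, and not much more than that to the whole exterior. Independence lets us compare the two by changing one block of a point in a cap. With two blocks, successive comparisons move along a quarter circle in steps of order $\sqrt\varepsilon$. With three blocks they give a doubling inequality, which forces tails of Gaussian type.

## 2 Notation and preliminary results

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, and $B_2^n$ for the unit ball. We put $d(x,\pm y)=\min(|x-y|,|x+y|)$.

In all proofs a parameter $0<\eta\le1/10$ is fixed, and $\varepsilon$ is sufficiently small in terms of $\eta$ alone. Positive constants $C,C',C_1,\dots$ in the proofs depend only on $\eta$, and the unnumbered ones may change from line to line. The symbol $o(\cdot)$ refers to $\varepsilon\to0$ with $\eta$ fixed, uniformly in all other parameters. The constants in $O(\eta)$ are absolute.

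For a unit vector $y$, the *$\delta$-cap* with center $y$ is the symmetric set
$$\mathcal C_\delta(y)=\{x\in B_2^n : |\langle x,y\rangle|\ge1-\delta\}.$$
Its points satisfy $|x|\ge1-\delta$ and $d(x,\pm y)\le\sqrt{2\delta}$. The inequalities
$$(1-\delta)|u|\le\|\Gamma u\|_\infty\le|u|\qquad(u\in\mathbb R^n)\tag{1}$$
hold if and only if all rows of $\Gamma$ lie in $B_2^n$ and every $\delta$-cap contains a row.

**Lemma 2.1** *Let $y$ be a unit vector in a $k$-dimensional subspace $F$, and let $0<r\le1/2$, $s>0$. There are at least $(r/2s)^{k-1}$ unit vectors in $F$ within distance $r$ of $y$ and at mutual distances at least $s$. In particular, if $\rho=\sqrt{2\delta}<1/2$, there are at least $(r/6\rho)^{k-1}$ disjoint $\delta$-caps whose centers lie in $F$ within distance $r$ of $y$.*

**Proof:** By comparison of volumes, a maximal $s$-separated subset of the ball of radius $r/2$ in $F\cap y^\perp$ has at least $(r/2s)^{k-1}$ points. Lift it to the sphere by $w\mapsto w+\sqrt{1-|w|^2}\,y$. For the second assertion take $s=3\rho$, and note that any two centers also satisfy $|y'+y''|\ge1>2\rho$. $\square$

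Fix deterministic blocks of widths $n_1,\dots,n_q$ and permute their rows by independent uniform permutations $\pi_1,\dots,\pi_q$. We call the result a *shuffled matrix*. Each of its rows has the same law $\mu$, namely the product of the empirical measures of the $q$ blocks.

We use the following inequality of Chatterjee ([C], Proposition 1.1). If $a_{ik}\in[0,1]$, $\pi$ is a uniform permutation and $Z=\sum_i a_{i\pi(i)}$, then for $t>0$
$$\mathbb P\{|Z-\mathbb EZ|\ge t\}\le2\exp\Big(-\frac{t^2}{4\mathbb EZ+2t}\Big).\tag{2}$$

**Lemma 2.2** *For a shuffled matrix, a set $S\subset\mathbb R^n$ and disjoint sets $S_1,\dots,S_s\subset\mathbb R^n$,*

(i) $\ \mathbb P\{\text{each }S_t\text{ contains a row}\}\le\prod_{t\le s}\big(e^qN\mu(S_t)\big)$;

(ii) $\ \mathbb P\{S\text{ contains at least }s\text{ rows}\}\le\big(e^{q+1}N\mu(S)/s\big)^s$;

(iii) $\ \mathbb P\{S\text{ contains no row}\}\le2q\exp\big(-N\mu(S)/(20\cdot2^q)\big)$.

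**Proof:** For (i) and (ii) we may assume $s\le N$. Since $N(N-1)\cdots(N-s+1)\ge(N/e)^s$, the joint law of $s$ rows with given distinct indices is at most $e^{qs}\mu^{\otimes s}$. Sum over at most $N^s$ ordered choices of the indices for (i), and over at most $(eN/s)^s$ unordered choices for (ii).

For (iii), let $Z$ be the number of rows in $S$ and let $Z_j=\mathbb E(Z\mid\pi_1,\dots,\pi_j)$. Then $Z_0=N\mu(S)$ and $Z_q=Z$. Given $\pi_1,\dots,\pi_{j-1}$, the variable $Z_j$ has the form required in (2) and has mean $Z_{j-1}$. So the conditional probability that $Z_j<Z_{j-1}/2$ is at most $2\exp(-Z_{j-1}/20)$. If $Z=0<Z_0$, there is a first such $j$, and for it $Z_{j-1}\ge2^{-q}Z_0$. $\square$

## 3 Reduction to a product measure

In this section $n\ge3$, and $\Gamma$ has $q$ independent blocks and is $\varepsilon$-Euclidean with probability at least $e^{-n}$. Shuffling does not change the law of $\Gamma$. By Fubini's theorem we may therefore assume that $\Gamma$ is a shuffled matrix. In particular it takes finitely many values. Put
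$$\delta=(1+\eta)\varepsilon,\qquad\rho=\sqrt{2\delta}.$$
We first remove the dependence of the ellipsoid on the matrix.

**Lemma 3.1** *There is a deterministic Euclidean norm $\|\cdot\|$ on $\mathbb R^n$ such that, with probability at least $\exp(-Cn^3)$,*
$$(1-\delta)\|u\|\le\|\Gamma u\|_\infty\le\|u\|\qquad\text{for all }u\in\mathbb R^n.$$

**Proof:** Call the $\varepsilon$-Euclidean values of $\Gamma$ good. For each good $\Gamma$ choose a Euclidean norm with $(1-\varepsilon)\|u\|_\Gamma\le\|\Gamma u\|_\infty\le\|u\|_\Gamma$. Let $D=e^{5n}$ and $s=\lceil e^{7n}\rceil$.

For good $\Gamma$ and any $u$, at least $s$ rows $x$ satisfy
$$|\langle x,u\rangle|\ge(1-C\varepsilon)\|u\|_\Gamma.\tag{3}$$
Indeed, we may assume that $\|\cdot\|_\Gamma=|\cdot|$ and $|u|=1$. Lemma 2.1 gives $s$ disjoint $\varepsilon$-caps with centers within $C\sqrt\varepsilon$ of $u$. Each contains a row $x$, and $2|\langle x,u\rangle|=1+|x|^2-d(x,\pm u)^2$.

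In particular $N\ge D$, and we can define the deterministic homogeneous function
$$\varphi(u)=\max\big\{t\ge0 : N\mu\{x:|\langle x,u\rangle|\ge t\}\ge D\big\}.$$
Fix $u$. By Lemma 2.2, outside an event of probability at most
$$2n\exp\big(-D/(20\cdot2^n)\big)+e^{-s}\le\tfrac12e^{-n}(17n)^{-n},$$
some row has $|\langle x,u\rangle|\ge\varphi(u)$ and fewer than $s$ rows have $|\langle x,u\rangle|>\varphi(u)$. By (3), every good $\Gamma$ outside this event satisfies
$$(1-C\varepsilon)\|u\|_\Gamma\le\varphi(u)\le\|u\|_\Gamma.\tag{4}$$

For each $u$, (4) holds for at least one of the finitely many good matrices. Hence $\{\varphi\le1\}$ is a bounded neighborhood of the origin. As in Auerbach's lemma, choose in it a basis $f_1,\dots,f_n$ whose determinant is at least half of the supremum, and write $u=\sum u_if_i$. Cramer's rule gives $\varphi(u)\ge\frac12\max|u_i|$.

Let $\Lambda$ be the set of vectors with all $u_i\in(8n)^{-1}\mathbb Z$ and $\max|u_i|=1$. It has at most $(17n)^n$ elements. So with probability at least $e^{-n}/2$ the matrix is good and (4) holds on all of $\Lambda$. From now on consider only such matrices. They satisfy $\|f_i\|_\Gamma\le2$. A vector with $\max|u_i|=1$ can be rounded to a point $v\in\Lambda$ with $\sum|u_i-v_i|\le1/16$, and then $\|u\|_\Gamma\ge\varphi(v)-1/8$. Therefore
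$$\|u\|_\Gamma\ge\tfrac14\max|u_i|\qquad(u\in\mathbb R^n).\tag{5}$$

Apply (4) to $f_i$ and to $f_i+f_j$, $i\ne j$. By polarization, each entry of the Gram matrix of $\|\cdot\|_\Gamma$ in this basis lies in a deterministic interval of length $C\varepsilon$. Divide these intervals into pieces of length at most $\eta\varepsilon/(32n^2)$. This divides our matrices into at most $(Cn^2)^{n^2}$ classes, one of which has probability at least $\exp(-Cn^3)$. By (5), the norms attached to two matrices in one class differ by a factor of at most $1+\eta\varepsilon/4$. Take $\|\cdot\|=(1+\eta\varepsilon/4)\|\cdot\|_{\Gamma'}$ for a fixed $\Gamma'$ in the chosen class. $\square$

Change variables so that the norm of Lemma 3.1 becomes $|\cdot|$. A random vector with law $\mu$ now has the form
$$Y=Y_1+\dots+Y_q,\qquad Y_j\in V_j,\qquad \mathbb R^n=V_1\oplus\dots\oplus V_q,\qquad\dim V_j=n_j.$$
The $Y_j$ are independent and take finitely many values. The subspaces $V_j$ need not be orthogonal.

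**Proposition 3.2** *There are constants $K\ge2$ and $C_0$ such that, with $A=K^n$, the following hold.*

(a) $N\,\mathbb P\{|Y|>1\}\le A$.

(b) *If $S$ contains at least $M\ge2A$ disjoint $\delta$-caps, then $N\,\mathbb P\{Y\in S\}\ge M/(2A)$.*

(c) *For every unit vector $y$ we have $N\,\mathbb P\{Y\in S(y)\}\ge3A$, where*
$$S(y)=\{x : 1-\rho^2\le|x|^2\le1,\ d(x,\pm y)\le C_0\rho\}.$$

**Proof:** The event (1) has probability at least $\exp(-Cn^3)$. For large $K$, Lemma 2.2(iii) applied to the complement of $B_2^n$ gives (a). If $s$ disjoint caps each have $\mu$-measure less than $1/(AN)$, then Lemma 2.2(i) gives $\exp(-Cn^3)\le(e^n/A)^s$. For large $K$ this forces $s\le A$, and (b) follows. Finally, if $C_0$ is large enough, Lemma 2.1 shows that $S(y)$ contains at least $6A^2$ disjoint $\delta$-caps. So (c) follows from (b). $\square$

A *block subspace* is a sum $V$ of some, but not all, of the $V_j$. Let $W$ be the sum of the others, and write $x=x_V+x_W$ for the corresponding decomposition. Then $Y_V$ and $Y_W$ are independent. Let $P$ be the orthogonal projection onto $V$, and let $P^\perp=I-P$. Note that $P^\perp x=P^\perp x_W$. Define
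$$\beta(V)=\max\{|y_V| : y\in V^\perp,\ |y|=1\}.$$
Since $x_V-Px=(P^\perp x)_V$, we have
$$|x_V-Px|\le\beta(V)|x|,\qquad|\langle v,w\rangle|\le\beta(V)|v||w|\quad(v\in V,\ w\in W).\tag{6}$$
The definition also gives $\beta(V'\oplus V'')\le\beta(V')+\beta(V'')$ whenever all three are block subspaces.

The next lemma shows that a block of at most half the dimension is very likely to be small, and is almost orthogonal to the others.

**Lemma 3.3** *Let $V$ be a block subspace of codimension $k\ge n/2$. Then $\beta(V)\le C_1\rho$, and there is $m\in V$ with $|m|\le C_1\rho$ such that*
$$\mathbb P\{|Y_V-m|>\rho\}\le C_1^n\rho^{k-1}.\tag{7}$$

**Proof:** Since $n\ge3$, we have $k\ge2$ and $k-1\ge n/4$. By Lemma 2.1 there are at least $M=(12\rho)^{1-k}\ge2A$ disjoint caps with centers in $V^\perp$. For every point $x$ of these caps, $x_W$ lies in
$$\Omega=\{w\in W:|P^\perp w|\ge1-\delta\}.$$
By (b), $N\,\mathbb P\{Y_W\in\Omega\}\ge M/(2A)$. By (a) and independence, some $w\in\Omega$ satisfies $\mathbb P\{|Y_V+w|>1\}\le2A^2/M$. Put $m=-Pw$. For $v\in V$ we have $|v+w|^2\ge|v-m|^2+1-\rho^2$, which proves (7). For small $\varepsilon$ the probability in (7) is less than $1/2$.

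Now let $y\in V^\perp$ be a unit vector. By (c), $Y_W$ lies in $\{x_W:x\in S(y)\}$ with probability at least $3A/N$. So by (a) there is $x\in S(y)$ with $\mathbb P\{|Y_V+x_W|>1\}\le1/3$. Consequently there is $v\in V$ with $|v-m|\le\rho$ and $|v+x_W|\le1$.

The points $x$ and $v+x_W$ lie in $B_2^n$ and have the same projection onto $V^\perp$. The squared length of this projection is at least $1-(1+C_0^2)\rho^2$. Their projections onto $V$ therefore have length at most $C\rho$, and so $|x_V-v|\le C\rho$. Using $d(x,\pm y)\le C_0\rho$ and (6), we get
$$d(y_V,\pm m)\le\tau:=C(1+\beta(V))\rho\qquad\text{for every unit }y\in V^\perp .$$
As $k\ge2$, some unit $y\in V^\perp$ has $\langle y_V,m\rangle=0$. Hence $|m|\le\tau$, and then $\beta(V)\le2\tau$. For small $\rho$ this gives $\beta(V)\le C'\rho$ and $|m|\le C'\rho$. $\square$

## 4 The case of three or more blocks

**Theorem 4.1** *Let $q\ge3$ and $0<\varepsilon<1/2$. Suppose that a random $N\times n$ matrix with $q$ independent blocks is $\varepsilon$-Euclidean with probability at least $e^{-n}$. Then*
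$$\log N\ge c\,\frac{n-1}{\varepsilon}\log\frac1\varepsilon,$$
*where $c>0$ is an absolute constant. Moreover, for every $\eta>0$ there are $q(\eta)$ and $\varepsilon(\eta)>0$ such that for $q\ge q(\eta)$ and $\varepsilon\le\varepsilon(\eta)$ one may take $c=(1-\eta)/4$.*

We keep the notation of Section 3. The proof needs two lemmas. The first bounds a tail of $Y_V$ by the mass of two small balls.

**Lemma 4.2** *Let $V$ be a block subspace with $\beta(V)\le2C_1\rho$. For every $v\in V$ with $|v|\le1$,*
$$\mathbb P\{d(Y_V,\pm v)\le C_2\rho\}\ \ge\ \max\Big(\frac1N,\ \mathbb P\{|Y_V|>|v|+C_2\rho\}\Big).$$

**Proof:** Put $C_2=C_0+2C_1+1$ and $s=|v|+(C_0+1)\rho$, and let
$$\Omega=\{w\in W:|P^\perp w|^2\ge1-s^2\}.$$
Choose a unit vector $y$ with $Py=v$. If $x\in S(y)$, then $d(Px,\pm v)\le C_0\rho$. Thus $x_W\in\Omega$ and, by (6), $d(x_V,\pm v)\le C_2\rho$. By (c) and independence,
$$N\,\mathbb P\{d(Y_V,\pm v)\le C_2\rho\}\ \mathbb P\{Y_W\in\Omega\}\ge A.$$
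On the other hand, if $Y_W\in\Omega$ and $|Y|\le1$, then $|PY|\le s$, and hence $|Y_V|\le|v|+C_2\rho$. So (a) gives
$$N\,\mathbb P\{|Y_V|>|v|+C_2\rho\}\ \mathbb P\{Y_W\in\Omega\}\le A.$$
The two inequalities prove the lemma. $\square$

If $V$ itself splits into two independent parts, this comparison can be iterated. This is where three blocks are needed.

**Lemma 4.3** *Let $V'$, $V''$ and $V=V'\oplus V''$ be nonzero block subspaces with $\beta(V),\beta(V')\le2C_1\rho$. Put $T(t)=\mathbb P\{|Y_V|>t\}$. There is a constant $C_3$ such that*
$$\log N\ge2^i\log\frac1{T(t)}$$
*whenever $t\ge0$ and $i\ge0$ is an integer with $2^i(t+C_3\rho)^2\le1$.*

**Proof:** Let $b=2C_1\rho<1/2$. By (6), for $v'\in V'$ and $v''\in V''$,
$$(1-b)(|v'|^2+|v''|^2)\le|v'+v''|^2\le(1+b)(|v'|^2+|v''|^2).\tag{8}$$
Given $0\le t\le1$, choose $v=v'+v''$ with $|v'|=|v''|=t+3b+2C_2\rho$. Then $|v|+C_2\rho\le\sqrt2\,t+C_4\rho$ for a constant $C_4>C_2$.

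If $d(Y_V,\pm v)\le C_2\rho$, then (8) shows that $|Y_{V'}|\ge t+3b$ and $|Y_{V''}|\ge t+3b$. These two events are independent. By (8) again, each of them alone implies $|Y_V|\ge(1-b)(t+3b)>t$, so each has probability at most $T(t)$. Lemma 4.2 now yields
$$T(\sqrt2\,t+C_4\rho)\le T(t)^2\qquad\text{if }\ \sqrt2\,t+C_4\rho\le1.\tag{9}$$

Put $C_3=3C_4$, $t_0=t$ and $t_{j+1}=\sqrt2\,t_j+C_4\rho$. By induction, $t_j+C_3\rho\le2^{j/2}(t+C_3\rho)\le1$ for $j\le i$. So (9) gives $T(t_i)\le T(t)^{2^i}$. Since $t_i<1-C_2\rho$, Lemma 4.2 with $|v|=1$ gives $T(t_i)\ge1/N$. $\square$

**Proof of Theorem 4.1:** Order the blocks so that $n_1\le\dots\le n_q$.

For the first assertion fix $\eta=1/10$. We may assume that $\varepsilon$ is smaller than an absolute constant. Otherwise the claim follows from the covering bound $N\ge(9/5)^{(n-1)/2}$, which holds for every $\frac12$-Euclidean matrix (see [KM], formula (6)).

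Both $V_1$ and $V_2$ have dimension at most $n/2$, so Lemma 3.3 applies to each. Since $q\ge3$, the sum $V=V_1\oplus V_2$ is a block subspace, and $\beta(V)\le2C_1\rho$. For $t=2(C_1+1)\rho$, (7) gives
$$T(t)\le2C_1^n\rho^{n/4}\le\varepsilon^{n/10}.$$
The largest $i$ allowed in Lemma 4.3 satisfies $2^i\ge1/(C\varepsilon)$, and the first assertion follows.

For the second assertion we start the iteration from a more accurate estimate. Let $r_0\ge1/\eta$ be an integer, large in terms of $\eta$ and $C_1,C_2,C_3$, and assume $q\ge2r_0/\eta$. For small $\varepsilon$ we can choose an integer $i\ge0$ such that
$$r=\big\lfloor2^{-i}(1+5\eta)^{-2}\rho^{-2}\big\rfloor$$
lies in $[r_0,2r_0)$. Let $V=V_1\oplus\dots\oplus V_r$. Then $\dim V\le\eta n$, so Lemma 3.3 applies to $V$. It gives $\beta(V)\le C_1\rho$ and a vector $m=\sum_{j\le r}m_j$, $m_j\in V_j$, with $|m|\le C_1\rho$ and
$$\mathbb P\{|Y_V-m|>\rho\}\le p:=e^{-(1-3\eta)h}.$$
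It also gives $\beta(V_j)\le C_1\rho$ for $j\le r$. Since $r\rho=o(1)$, it follows from (6) that, for all $v_j\in V_j$,
$$\frac1{1+\eta}\Big(\sum_{j\le r}|v_j|^2\Big)^{1/2}\le\Big|\sum_{j\le r}v_j\Big|\le(1+\eta)\Big(\sum_{j\le r}|v_j|^2\Big)^{1/2}.\tag{10}$$
Hence each of the independent events $E_j=\{|Y_j-m_j|>(1+\eta)\rho\}$, $j\le r$, has probability at most $p$.

Choose $v=\sum_{j\le r}v_j$ with $|v_j|=(1+2\eta)\rho$ for all $j$. Then $|v|\le(1+4\eta)\sqrt r\,\rho\le1$. Suppose that $|Y_V-\sigma v|\le C_2\rho$ for a sign $\sigma$. By (10),
$$\sum_{j\le r}|Y_j-m_j-\sigma v_j|^2\le4(C_1+C_2)^2\rho^2 .$$
Each $j$ for which $E_j$ fails contributes at least $\eta^2\rho^2$ to this sum. If $r_0$ is large enough, at least $(1-\eta)r$ of the events $E_j$ must therefore occur. With $t=|v|+C_2\rho$, Lemma 4.2 gives
$$T(t)\le2^rp^{(1-\eta)r}\le e^{-(1-5\eta)rh}.$$

For large $r_0$ we also have $t+C_3\rho\le(1+5\eta)\sqrt r\,\rho$. So Lemma 4.3 applies with our $i$, with $V'=V_1$ and with $V''=V_2\oplus\dots\oplus V_r$. We obtain
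$$\log N\ge(1-5\eta)\,2^irh\ge\frac{(1-5\eta)(1-\eta)}{(1+5\eta)^2}\,\frac h{\rho^2}=(1-O(\eta))\,\frac h{2\varepsilon}.$$
Replacing $\eta$ by a small multiple of itself completes the proof. $\square$

A Gaussian matrix has independent blocks for every partition of its columns. The next theorem therefore shows that both assertions of Theorem 4.1 are sharp. The order of magnitude in it is known, and the comparison with the $\chi$-distribution is standard ([S], [T]). We include the proof to identify the constant.

**Theorem 4.4** *Let $\eta>0$, $n\ge2$ and $0<\varepsilon\le\varepsilon(\eta)$. If*
$$\log N\ge\frac{1+\eta}4\,\frac{n-1}\varepsilon\log\frac1\varepsilon,$$
*then the $N\times n$ standard Gaussian matrix is $\varepsilon$-Euclidean with probability at least $1-e^{-n}$.*

**Proof:** Let $G$ be a row of the matrix $\Gamma$ and let $g$ be a standard normal variable. Put $D=n\log(3/\varepsilon^2)+n+1$, and define $s$ and $R$ by
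$$N\,\mathbb P\{|g|\ge s\}=D,\qquad s=\Big(\frac1{1+\varepsilon}+\varepsilon^2\Big)R .$$
Take an $\varepsilon^2$-net of the sphere with at most $(3/\varepsilon^2)^n$ points. With probability at least $1-e^{-n-1}$, we have $\|\Gamma u\|_\infty\ge s$ at all its points. If in addition all rows have length at most $R$, then
$$\frac R{1+\varepsilon}=s-\varepsilon^2R\le\|\Gamma u\|_\infty\le R$$
on the whole sphere. It remains to show that $N\,\mathbb P\{|G|>R\}\le e^{-n-1}$.

We have $\mathbb P\{|g|\ge s\}\ge e^{-s^2/2}/(Cs)$ and $\log D=o(\log N)$, so $s^2\ge(2-o(1))\log N$. Thus $\varepsilon s^2=\lambda h$ with $\lambda\ge1+\eta/2$. It follows that
$$\frac{R^2-s^2}2=(1+o(1))\lambda h,\qquad2\le\frac{R^2}n\le\frac{\lambda\log(1/\varepsilon)}\varepsilon .$$
Integration by parts and Stirling's formula give
$$\mathbb P\{|G|>R\}\le C^n(R^2/n)^{(n-1)/2}R^{-1}e^{-R^2/2}.$$
Consequently
$$N\,\mathbb P\{|G|>R\}\le DC^n(R^2/n)^{(n-1)/2}e^{-(R^2-s^2)/2}\le e^{h-(1-o(1))\lambda h}\le e^{-n-1}.\qquad\square$$

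## 5 The case of two blocks

With only two blocks, inequality (9) is not available, and the Gaussian matrix is far from optimal.

**Theorem 5.1** *Let $\eta>0$, $0<\varepsilon\le\varepsilon(\eta)$ and $n=n_1+n_2$ with $n_1,n_2\ge1$. Suppose that*
$$\log N\ge(1+\eta)\,\frac{\pi}{8\sqrt2}\,\frac{n-1}{\sqrt\varepsilon}\log\frac1\varepsilon .$$
*Then there is a random vector $X\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, whose two components are independent, such that the matrix $\Gamma$ with $N$ independent copies of $X$ as rows satisfies, with probability at least $1-e^{-n}$,*
$$(1+\varepsilon)^{-1}|u|\le\|\Gamma u\|_\infty\le|u|\qquad\text{for all }u\in\mathbb R^n.$$

**Proof:** Put
$$L=\Big\lceil\frac\pi{4(1-3\eta)\sqrt{2\varepsilon}}\Big\rceil,\qquad\theta_i=\frac{\pi i}{2L}\quad(0\le i\le L),\qquad s=\eta\sqrt{2\varepsilon}.$$
Let $I,J,U,U'$ be independent. Here $U$ and $U'$ are uniform on $S^{n_1-1}$ and $S^{n_2-1}$. The variables $I$ and $J$ take each value $i\in\{0,\dots,L\}$ with probability proportional to $p^i$, where $p\le1/2$ is chosen below. This probability lies between $p^i/2$ and $p^i$. Define
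$$X=(\sin\theta_I\,U,\ \sin\theta_J\,U').$$
Then $|X|\le1$ when $I+J\le L$, with equality when $I+J=L$. We choose $p$ so that the sample contains many rows with $I+J=L$ and none with $I+J>L$.

The sphere $S^{k-1}$ has an $s$-net with at most $2(C/s)^{k-1}$ points, and a ball of radius $s$ centered on it has normalized measure at least $\frac12(s/C)^{k-1}$. Fix such nets in both spheres, and put
$$M=4(C/s)^{n-2},\qquad D=4M\big(n+1+\log((L+1)M)\big),\qquad p=(D/N)^{1/L}.$$
Assume that
$$N\ge D\,(2LDe^{n+1})^L,\tag{11}$$
which in particular gives $p\le1/2$.

For $0\le i\le L$ and net points $z,z'$, the event
$$I=i,\qquad J=L-i,\qquad|U-z|\le s,\qquad|U'-z'|\le s$$
has probability at least $p^L/(4M)$. There are at most $(L+1)M$ such events. The probability that one of them occurs in no row is thus at most $(L+1)Me^{-D/(4M)}=e^{-n-1}$. By (11), the probability that some row has $I+J>L$ is at most
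$$NL\sum_{k>L}p^k\le2LDp\le e^{-n-1}.$$

Outside these two exceptional events, all rows lie in $B_2^n$. Write a unit vector as $u=(\sin\theta\,v,\cos\theta\,v')$, with $v,v'$ unit vectors and $0\le\theta\le\pi/2$. Choosing the nearest $\theta_i$ and the nearest net points, we find a row of length one within distance
$$\frac\pi{4L}+2s\le(1-\eta)\sqrt{2\varepsilon}$$
of $u$. Hence $\|\Gamma u\|_\infty\ge1-(1-\eta)^2\varepsilon\ge(1+\varepsilon)^{-1}$.

Finally, $\log(2LDe^{n+1})=(1+o(1))h$. So (11) holds once $\log N\ge(1+O(\eta))\pi h/(4\sqrt{2\varepsilon})$. It remains to rescale $\eta$. $\square$

The construction is optimal, including its constant.

**Theorem 5.2** *Let $\eta>0$, $n\ge3$ and $0<\varepsilon\le\varepsilon(\eta)$. If a random $N\times n$ matrix with two independent blocks is $\varepsilon$-Euclidean with probability at least $e^{-n}$, then*
$$\log N\ge(1-\eta)\,\frac{\pi}{8\sqrt2}\,\frac{n-1}{\sqrt\varepsilon}\log\frac1\varepsilon .$$

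**Proof:** We use the notation of Section 3. Let $V$ and $W$ be the two blocks, with $\dim V\le\dim W$. By Lemma 3.3, $\beta(V)\le C_1\rho$. Since $\dim W\ge2$, there are unit vectors $e\in V$ and $f\in W$ with $\langle e,f\rangle=0$. Put $\gamma=1/\log(1/\varepsilon)$ and define the cones
$$V^*=\{v\in V\setminus\{0\}:d(v/|v|,\pm e)\le\gamma\},\qquad W^*=\{w\in W\setminus\{0\}:d(w/|w|,\pm f)\le\gamma\}.$$
By (6),
$$|\langle v,w\rangle|\le2\gamma C_1\rho\,|v||w|=o(\rho)\,|v||w|\qquad(v\in V^*,\ w\in W^*).\tag{12}$$
Let
$$L=\Big\lfloor\frac{\pi/2-2\eta}{2(1+2\eta)\rho}\Big\rfloor,\qquad\theta_i=\eta+2(1+2\eta)\rho\,i\quad(0\le i\le L).$$
The intervals $\Delta_i=[\theta_i-(1+\eta)\rho,\ \theta_i+(1+\eta)\rho]$ are separated by gaps of length $2\eta\rho$. Put
$$F_i=\{v\in V^*:|v|\in\sin\Delta_i\},\qquad G_i=\{w\in W^*:|w|\in\cos\Delta_i\},$$
and let $a_i=\mathbb P\{Y_V\in F_i\}$ and $b_i=\mathbb P\{Y_W\in G_i\}$.

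We first show that $F_i+G_i$ contains many caps. Let $y=\sin\theta_i\,e'+\cos\theta_i\,f'$, where $e'\in V$ and $f'\in W$ are unit vectors within $\gamma/2$ of $e$ and $f$. By (12), $|y|=1+o(\rho)$. Take $x\in\mathcal C_\delta(y/|y|)$. Since $F_i$ and $G_i$ are symmetric, we may assume $|x-y|\le(1+o(1))\rho$. Then (6) gives
$$|x_V-\sin\theta_i\,e'|^2+|x_W-\cos\theta_i\,f'|^2\le(1+o(1))\rho^2 .$$
Both $\sin\theta_i$ and $\cos\theta_i$ are at least $\sin\eta$, and $\rho=o(\gamma)$. Hence $x_V\in V^*$ and $x_W\in W^*$. The planar point $(|x_V|,|x_W|)$ lies within $(1+o(1))\rho$ of $(\sin\theta_i,\cos\theta_i)$, and by (12) its length is $1+o(\rho)$. It therefore equals $(\sin\theta,\cos\theta)+o(\rho)$ for some $\theta$ with $|\theta-\theta_i|\le(1+o(1))\rho$. The derivatives of sine and cosine are bounded away from zero on $\Delta_i$, so $x\in F_i+G_i$.

Let $e'$ and $f'$ run through the $(4\rho/\sin\eta)$-separated sets given by Lemma 2.1. The resulting centers $y/|y|$ are at mutual distances between $3\rho$ and $1$, so their caps are disjoint. Their number is at least
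$$M=\Big(\frac{\gamma\sin\eta}{16\rho}\Big)^{n-2},$$
and $M\ge2A$ because $n\ge3$. By Proposition 3.2(b),
$$Na_ib_i\ge M/(2A)\ge1\qquad(0\le i\le L).\tag{13}$$

Next let $v\in F_{i+1}$ and $w\in G_i$, and let $\alpha$ be the right endpoint of $\Delta_i$. By (12),
$$|v+w|^2\ge\sin^2(\alpha+2\eta\rho)+\cos^2\alpha-o(\rho)>1 .$$
So the disjoint sets $F_{i+1}+G_i$ lie outside $B_2^n$, and Proposition 3.2(a) gives $N\sum_{i<L}a_{i+1}b_i\le A$. Together with (13) this yields
$$\sum_{i<L}\frac{a_{i+1}}{a_i}\le\frac{2A^2}M .$$
By (13) and the inequality between the arithmetic and geometric means,
$$\frac1N\le a_L\le\prod_{i<L}\frac{a_{i+1}}{a_i}\le\Big(\frac{2A^2}{ML}\Big)^L .$$
Since $\log\big(ML/(2A^2)\big)=(1-o(1))h$, we conclude that
$$\log N\ge(1-o(1))Lh\ge(1-O(\eta))\frac{\pi h}{4\sqrt{2\varepsilon}}.$$
Rescaling $\eta$ finishes the proof. $\square$

**Remark 1.** For $n_1=n_2=1$ the matrix of Theorem 5.1 has i.i.d. entries. So the lower bound of Theorem 4.1 for matrices with i.i.d. entries, which holds for every $n\ge3$, fails for $n=2$.

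**Remark 2.** The constant $1/4$ in Theorem 4.1 does require an assumption on $q$. Repeat the construction of Theorem 5.1 with three blocks, using the radii $\sqrt{i/L}$ in place of $\sin\theta_i$. Given a unit vector in $\mathbb R^3$ with nonnegative coordinates, round its two smallest coordinates to the nearest radii, and choose the third index so that the three indices add up to $L$. The error is at most $(2L)^{-1/2}+C/L$, so we may take $L=(1+O(\eta))/(4\varepsilon)$. There are at most $(L+1)^2$ triples of indices with a given sum, and $M$ becomes $8(C/s)^{n-3}$. The same two union bounds then show that
$$\log N\ge\frac{1+O(\eta)}8\,\frac{n+1}\varepsilon\log\frac1\varepsilon$$
is sufficient. For $n\ge4$ and small $\eta$ this is below the bound with constant $1/4$. We have not determined the best constant for a fixed $q\ge3$.
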